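# REPLACING THE SHARED CLOCK: EXACT MEMORY EXPONENTS FOR DECENTRALIZED SYNCHRONIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decentralized agents that must finish together need some representation of time. In the Hallway task, $n$ agents start at private positions in a corridor of length $L$ and must reach its end on the same step. A clock solves the task and a deterministic stationary rule cannot, but these facts leave the value of a small private memory undetermined. We prove that, with uniformly random starts and any fixed number $m$ of memory states, the optimal success probability is
$$L^{-(n-1)\alpha_m+o(1)},\qquad \alpha_m=\frac{2^{m-1}}{2^m-1}=1,\ \tfrac23,\ \tfrac47,\ \tfrac8{15},\ \ldots$$
Each additional state improves the exponent, and no fixed memory reaches $1/2$. The improvement requires randomization, because deterministic memory of fixed size gains at most a constant factor. In contrast, $\Theta(\log L)$ states are necessary and sufficient to replace the clock completely. The main technical result determines how many starting states of a Markov chain on a strip can, in expectation, hit the boundary at one prescribed time.

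## 1 INTRODUCTION

A team without communication can coordinate through time. Anonymous (2026) makes shared-clock switching part of a grammar of executable protocols and supports this choice with a separation in Hallway. Their Proposition 2 shows that every deterministic stationary rule fails from some initial state. Their Proposition 3 gives a time-indexed rule that always succeeds in the optimal worst-case time $L$. We ask how much of that advantage survives when the clock is replaced by $m$ private memory states.

Storing the clock takes $L$ states. With a constant number of states, an agent must use its position in the corridor to measure time. The same positions must also carry agents that started farther away, so timing and transport compete for memory.

Existing results do not resolve this competition. Deterministic controllers generate trees of bounded bandwidth, whose levels have polylogarithmic size (Eppstein et al., 2025). Randomized controllers generate Markov chains, for which Norris et al. (2017) bound the probability of arrival at time $t$ by the number of states divided by $t$. That bound gives no decay in $L$ when $t$ is of order $L$, which is when our controllers arrive.

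We determine the exponent for every fixed memory size and make three contributions.

1. We prove matching upper and lower exponents for synchronization with $m$ states. One bit improves the success probability from $L^{-(n-1)}$ to $L^{-2(n-1)/3+o(1)}$.
2. We determine the exponent of coincident hitting for Markov chains on strips of any fixed width, without reversibility or any lower bound on transition probabilities.
3. We show that deterministic memory of fixed size never improves the exponent, while logarithmically many states reproduce both the success and the completion time of the clock.

## 2 Related Work

**Finite-memory teams.** Stochastic finite-state controllers are a standard policy class for decentralized control (Amato et al., 2010), and randomization is known to help under partial observability (Singh et al., 1994). We use the Hallway task of Wang et al. (2022) as formulated by Anonymous (2026). Fraigniaud & Pelc (2013) obtain doubly logarithmic bit requirements for rendezvous on anonymous lines. Our agents observe their positions and must agree on a time.

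**Nonconcentration of hitting times.** Aldous & Shepp (1987) show that equal exponential stages in series form the least variable continuous-time timer with a given number of states. Norris et al. (2017) use its discrete version to show that their bound for reversible chains is sharp, and it is the building block of our construction. Our Lemma 1 is their counting argument applied to intervals. Chiclana (2026) proves variance bounds for reversible chains and refutes an interval conjecture of Holroyd. These results concern one starting state. We need a bound on the sum over all starting states, and we use interval estimates only as tools.

**Levels of narrow trees.** Eppstein et al. (2025) prove that breadth-first levels in an $N$-vertex graph of bandwidth $k$ have size $O(\log^{k-1}N)$. This is the closest structural result, and we borrow its idea of removing a spine to reduce the width. For Markov chains the spine must be random, and the answer becomes polynomial. Our logarithmic-memory result adapts the merging tree and harmonic-sum argument familiar from rectilinear Steiner arborescences (Rao et al., 1992).

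## 3 Problem Setup

There are $n\ge2$ agents with independent uniform starting positions in $\{1,\ldots,L\}$, where $L\ge2$. At each step an agent moves left, waits, or moves right up to position $L$. Moving left from position one is *arrival*. The team succeeds if all agents arrive on the same step.

**Definition 1 (Controller).** *An $m$-state controller has $m$ memory states and a fixed initial one. It maps the current position and memory state to a distribution over the action and the next memory state, using fresh private randomness. It may depend on $L$ and on the agent, but it observes neither time nor other agents.*

Let $V_{n,m}(L)$ be the supremum of the success probability, and let $V^{\rm det}_{n,m}(L)$ be the supremum over deterministic controllers. If $\mu_i$ is the arrival-time law of agent $i$ running alone, the success probability is
$$\sum_{t<\infty}\prod_{i=1}^n\mu_i(t)\le\prod_{i=2}^n\max_{t<\infty}\mu_i(t).\tag{1}$$

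**Definition 2 (Strip).** *An $m$-strip of length $N$ is a countable Markov chain with an absorbing target $\dagger$ and a set $B\not\ni\dagger$ partitioned into columns $B_1,\ldots,B_N$ of at most $m$ states each. Transitions within $B$ change the column by at most one, and the chain never returns to $B$ after leaving. The strip is gated if every exit from $B$ leads to $\dagger$ or to an absorbing failure state, and $\dagger$ is entered only from $B_1$.*

Write $T$ for the hitting time of $\dagger$ and $\tau$ for the exit time from $B$. The *profile* of a strip is
$$\varphi(r)=\sum_{s\in B}\mathbb P_s(T=r).$$
Let $K_m(N)$ be the supremum of $\varphi(r)$ over all finite $r$ and all gated $m$-strips of length at most $N$.

**Proposition 1 (Reduction to strips).** *We have $V_{n,m}(L)\le (K_m(L)/L)^{n-1}$ and $K_1(L)=1$. Moreover, $V_{n,1}(L)=L^{-(n-1)}$.*

Thus randomization without memory does no better than always moving left.

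## 4 Method

Set $\alpha_m=2^{m-1}/(2^m-1)$ and $\beta_m=1-\alpha_m$. These exponents satisfy
$$\alpha_m=\frac{2\alpha_{m-1}}{2\alpha_{m-1}+1},\qquad \beta_m=\frac1{3-2\beta_{m-1}}.\tag{2}$$
We state each result with a sketch. Appendix A contains the complete proofs.

### 4.1 EXACT MEMORY EXPONENTS

**Theorem 1 (Value of $m$ states).** *For all $n\ge2$, $m\ge1$ and $\varepsilon>0$, there are positive constants such that, for every $L\ge2$,*
$$\delta_{n,m}L^{-(n-1)\alpha_m}\le V_{n,m}(L)\le C_{n,m,\varepsilon}L^{-(n-1)\alpha_m+\varepsilon}.$$
*The lower bound is attained by one shared controller that never moves right.*

*Sketch.* Reserve one memory state for moving left without stopping, and cut the corridor into blocks of length $2b$. The far half of each block runs the $(m-1)$-state construction. The near half is a series of $b$ geometric waits, tuned to compensate for the location of the block. The two timing errors have orders $b^{\alpha_{m-1}}$ and $L/\sqrt b$, and balancing them gives (2). The upper bound follows from Proposition 1 and Theorem 2.

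**Corollary 1 (Arrival tolerance).** *Fix $n$ and $m$, and suppose arrivals need only lie within $w$ steps of one another. Some $w=O(L^{\alpha_m})$ permits success probability bounded away from zero. If $w\le L^{\alpha_m-\varepsilon}$ for a fixed $\varepsilon>0$, the optimal success probability tends to zero.*

### 4.2 COINCIDENT HITTING ON A STRIP

**Theorem 2 (Strip exponent).** *For all $m\ge1$ and $\varepsilon>0$, there are positive constants such that, for every $N\ge1$,*
$$\delta_mN^{\beta_m}\le K_m(N)\le C_{m,\varepsilon}N^{\beta_m+\varepsilon}.$$

*Sketch.* An independent trajectory selects one state in each column, and removing these states leaves width $m-1$. Cut what remains into blocks of length $b$. A path that avoids the selected states for $d$ steps either leaves its block through one of $2m$ states or stays in it. Induction handles the first case. We show that the second contributes at most about $b^{3/2}/d$ per block.

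The difficulty is that a timer built from cycles of length $c$ can hit a prescribed time $\sqrt c$ times more often than one built from self-loops. However, it can do so only at a sparse set of times. A bootstrap shows that at most about $\sqrt c$ of $c$ neighboring starts can be aligned with such a set, so the gain cancels.

### 4.3 DETERMINISTIC CONTROLLERS

**Theorem 3 (No deterministic gain in the exponent).** *For all $n\ge2$ and $m\ge1$,*
$$L^{-(n-1)}\le V^{\rm det}_{n,m}(L)\le C_{n,m}L^{-(n-1)}.$$

*Sketch.* Arrival times are depths in a tree of width $m$. Individual levels can be polylogarithmically large, but a packing inequality makes large levels rare. For every fixed $p$, the sum of the $p$th powers of the level sizes is linear in the size of the tree.

### 4.4 COMPLETE CLOCK REPLACEMENT

**Theorem 4 (Logarithmic memory).** *A shared deterministic controller with $\lceil\log_2L\rceil+1$ states arrives exactly at time $L$ from every start. Conversely, for all $n$, $m$ and $L$,*
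$$V_{n,m}(L)\le(4m/\ln L)^{n-1}.$$

*Sketch.* Merge the possible trajectories along a balanced binary tree and store only the current depth. For the converse, trajectories from distant starts cannot merge quickly, and each state has only one unit of arrival probability to distribute over time.

## 5 Consequences

Table 1 collects the results. They are analytic, and we report no experiments.

**Table 1:** Optimal success without a clock, for fixed $n$ and $L\to\infty$.

| Controller class | Success probability |
|---|---|
| One state, randomized or deterministic | $L^{-(n-1)}$ |
| Any fixed number of states, deterministic | $\Theta(L^{-(n-1)})$ |
| Two states, randomized | $L^{-2(n-1)/3+o(1)}$ |
| Three states, randomized | $L^{-4(n-1)/7+o(1)}$ |
| Any fixed number of states, randomized | $o(L^{-(n-1)/2})$ |
| $o(\log L)$ states, randomized | $o(1)$ |
| $\lceil\log_2L\rceil+1$ states, deterministic | $1$ |

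Anonymous (2026, Table 5) reports success $0.0625$ for reactive behavior cloning with $n=3$ and $L=4$. By Proposition 1, this is exactly optimal among stationary rules, including randomized and agent-specific ones. Theorems 1 and 3 also show that making a finite-state policy deterministic at evaluation can lose a polynomial factor in success probability.

## 6 Conclusion

In Hallway, neither randomization nor fixed memory improves the success exponent alone. Together they produce a strict hierarchy of exponents converging to $1/2$. Constant success probability requires order $\log L$ states, and that order already reproduces the clock's guarantee.

## A Theorem Proofs

An *interval of length $\sigma$* consists of $\sigma$ consecutive integers. A *run* is a set of consecutive columns, identified with the states in them. Powers of two include $1$.

### A.1 Proof of Proposition 1

*Proof.* The position–memory pairs of a controller form a gated $m$-strip. Hence $\mu_i(t)\le K_m(L)/L$, and (1) gives the first claim.

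We next construct the random spine. In a gated strip, delete the states that cannot reach $\dagger$ and condition on $T<\infty$. The conditioned chain is again a gated strip, and no probability $\mathbb P_s(T=r)$ decreases. Its nonempty columns form an initial segment.

Run one trajectory from the last nonempty column. Let $s_j$ be the first state it visits in column $j$, and let $W_j$ be the time from that visit until absorption. Put $s_0=\dagger$ and $W_0=0$. We call $\{s_0,s_1,\ldots\}$ the *spine*. We have $W_0<W_1<\cdots$. Given the trajectory up to its first visit to column $j$, the variable $W_j$ has the law of $T$ under $\mathbb P_{s_j}$. Therefore, for every $D$,
$$\mathbb E\sum_j\mathbb P_{s_j}(T=D)=\sum_j\mathbb P(W_j=D)\le1.\tag{3}$$
For $m=1$ the spine contains every state, so $K_1\le1$. Always moving left attains $K_1=1$ and success probability $L^{-(n-1)}$. □

### A.2 Lower bounds in Theorems 1 and 2

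*Proof.* We construct by induction an $m$-state controller and a number $a$ such that a fraction at least $4^{1-m}$ of the starts $x$ satisfy
$$\mathbb E_x(T-a)^2\le C_mL^{2\alpha_m}.\tag{4}$$
Call these starts good. Always moving left, with $a=0$, works for $m=1$. After enlarging $C_m$, it also works for any bounded range of $L$.

For $m\ge2$, let $b=\lceil L^{2/(2\alpha_{m-1}+1)}\rceil$. Since $b=o(L)$, we may assume $2b\le L$. For $0\le k<\lfloor L/(2b)\rfloor$, block $k$ consists of positions $2kb+1,\ldots,2kb+2b$. The initial memory state is $1$, and the controller acts as follows.

- On the far $b$ positions of a block, states $1,\ldots,m-1$ run a translate of the controller for length $b$. Its final left move sets the memory to $1$.
- On the near $b$ positions, state $1$ moves left with probability $p_k=b/(L-2kb)\le1/2$ and otherwise waits. The memory changes to $m$ when the agent leaves the block.
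- In every other case, the agent moves left and sets its memory to $m$.

From a good start in a far half, the arrival time is the sum of the smaller controller's time, $b$ independent geometric times of mean $1/p_k$, and $2kb$. The last two terms have total mean $L$ and variance at most $b/p_k^2\le L^2/b$. Increase $a$ by $L$. By (2), the mean squared error is at most
$$C_{m-1}b^{2\alpha_{m-1}}+L^2/b=O(L^{2\alpha_m}).$$
The far halves cover at least a quarter of the corridor, which proves (4).

By Chebyshev's inequality, the arrival law $\mu$ gives mass at least $\delta=4^{1-m}/2$ to an interval of length $w=O(L^{\alpha_m})$. Thus $K_m(L)\ge\delta L/w$. Hölder's inequality gives $\sum_t\mu(t)^n\ge\delta^n/w^{n-1}$. □

### A.3 Hitting times and cycle lengths

In this subsection, $X$ is any countable Markov chain with absorbing target $\dagger$, and $B\not\ni\dagger$ is a set of at most $M$ states. All bounds are uniform in the chain and its starting state.

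A *visit* is a time $i$ with $X_i\in B$. Its *lag* is $\inf\{j\ge1:X_{i+j}=X_i\}$, possibly infinite. Fix a positive integer $c\le4M$. A visit is *fresh* if its lag is at least $c$. It is *$\theta$-looping* if $X_{i+j}=X_i$ for some $j\in[\theta,2\theta)$. Let $F$ count the fresh visits, and put
$$q(\sigma,t)=\frac1\sigma\sup_{u,J}\mathbb P_u(F\ge t,\ T\in J),$$
where $J$ ranges over intervals of length $\sigma$.

**Lemma 1 (Counting).** *Partition time into intervals of length $\sigma$. Let $S$ count the pairs $(v,I)$ such that $v\in B$ is visited during the interval $I$. For every interval $J$ of length $\sigma$, we have $\mathbb E[S\,\mathbf 1\{T\in J\}]\le2M$.*

*Proof.* By the Markov property at the first visit to $v$ in $I$, the pair contributes at most $\mathbb P_v(T\in J-I)$. Each integer belongs to at most two of the sets $J-I$. □

**Lemma 2 (Smoothing).** *Let $\theta\le\sigma$ be positive integers and let $R,t>0$. Let $\mathcal E$ be the event that, for some time $i_*$, at least $R$ $\theta$-looping visits precede $i_*$ and at least $t+2\theta$ fresh visits occur at or after $i_*$. For every interval $J$ of length $\sigma$ and every positive integer $\sigma'\le\lceil\sqrt{R\theta}\rceil$,*
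$$\mathbb P(\mathcal E,\ T\in J)\le C\sigma\,q(\sigma',t),$$
*where $C$ is absolute.*

*Proof.* If $\sigma'\le9\sigma$, cover $J$ by at most $10\sigma/\sigma'$ intervals of length $\sigma'$ and use $\mathcal E\subseteq\{F\ge t\}$. Otherwise $R>81\theta$. Set $k=\lfloor R/(64\theta)\rfloor\ge1$ and $w=\lceil\sqrt k\rceil$, so that $\sigma\le\sigma'\le13\theta w$.

*Generating the chain in rounds.* In a round starting at state $u$, launch a trial with probability $1/(2\theta)$. A trial is a fresh trajectory from $u$, stopped at the first $j\in[\theta,2\theta)$ at which it is at $u$, or at time $2\theta-1$ if there is no such $j$. It is *closed* if $u\in B$ and it ends at $u$. An independent fair coin decides whether the trial is appended to the trajectory or discarded. Every round ends with one ordinary step. The resulting trajectory has the law of $X$, and the Markov property holds at the end of each round.

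Let $\rho$ be the time on this trajectory at the end of the round containing the $k$th closed trial, counting discarded trials. Set $\rho=\infty$ if there is no such trial.

*The time $\rho$ is usually early.* If discarded trials are ignored, the construction has an equivalent description. Run $X$, mark each time independently with probability $1/(4\theta)$, and read an appended trial from $X$ whenever a round begins at a marked time. A round lasts at most $2\theta$ steps, and lasts one step if it begins at an unmarked time. Hence a marked time with no mark among the preceding $2\theta-1$ times begins a round. Call such a time isolated.

Fix a trajectory in $\mathcal E$ and a corresponding $i_*$. Let $\xi$ count the isolated $\theta$-looping visits before $i_*$. Each begins a closed trial. Every time is isolated with probability at least $1/(8\theta)$, so $\mathbb E\xi\ge8k$. The isolation events of two distinct times are disjoint or independent, so $\operatorname{Var}\xi\le\mathbb E\xi$. Chebyshev's inequality gives $\xi\ge k$ with probability at least $1/2$. In that case $\rho<i_*+2\theta$, and at least $t$ fresh visits occur from $\rho$ onward. With $g_v(\cdot)=\mathbb P_v(F\ge t,\ T\in\cdot)$, we obtain
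$$\mathbb P(\mathcal E,\ T\in J)\le2\,\mathbb E\big[\mathbf 1\{\rho<\infty\}\,g_{X_\rho}(J-\rho)\big].\tag{5}$$

*The time $\rho$ is spread out.* Appending a closed trial does not change the state from which the construction continues. Condition on everything in the rounds up to $\rho$ except the coins of the $k$ closed trials. This fixes $v=X_\rho$, and
$$\rho=\rho_0+\sum_{j=1}^k\epsilon_j\lambda_j,$$
where $\rho_0$ and $\lambda_j\in[\theta,2\theta)$ are fixed and the $\epsilon_j$ are independent fair bits.

As in Lubell (1966), put the $\lambda_j$ in uniformly random order. Let $y_0<\cdots<y_k$ be their partial sums plus $\rho_0$. Then $\rho$ has the law of $y_\nu$ for an independent $\nu\sim\mathrm{Binomial}(k,1/2)$.

Fix the order, and split $\{0,\ldots,k\}$ into consecutive groups of $w$ indices, the last possibly shorter. Within a group, the intervals $J-y_j$ cover each integer at most $2\sigma/\theta$ times. They lie in an interval of length $\sigma+2\theta w\le15\theta w$, whose $g_v$-mass is at most $28\theta w\,q(\sigma',t)$. Hence
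$$\sum_{j\in\text{group}}g_v(J-y_j)\le56\,\sigma w\,q(\sigma',t).$$
The binomial probabilities are unimodal with maximum $O(1/w)$, so their maxima over the groups sum to $O(1/w)$. Thus $\mathbb E g_v(J-y_\nu)\le C\sigma q(\sigma',t)$, and (5) completes the proof. □

**Lemma 3 (Intervals).** *If $t$ is a power of two, then for every $\sigma\ge1$ and $\varepsilon>0$,*
$$q(\sigma,t)\le C_\varepsilon t^\varepsilon\left(\frac{\sqrt{M/c}}t+\frac M{\sigma t}\right).$$

*Proof.* If $\sigma>t/8$, then $c\le4M$ gives
$$q(\sigma,t)\le1/\sigma\le16\sqrt{M/c}\,/\,t.\tag{6}$$
Suppose $\sigma\le t/8$, and let $\Lambda$ be a positive integer. Put $\ell=\log_2(2t)$ and $R=t/(4\ell)$. Let $\theta_0$ be the least power of two with $R\theta_0\ge(\Lambda\sigma)^2$, so that $\theta_0-1\le8\ell\Lambda^2\sigma^2/t$. On $\{F\ge t\}$, call the first $t/2$ fresh visits early. We split the event $\{F\ge t,\ T\in J\}$ into two cases.

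In the first case, at least $R$ early visits are $\theta$-looping for some power of two $\theta\in[\theta_0,\sigma]$. At least $t/2\ge t/4+2\theta$ fresh visits follow the early ones. There are at most $\ell$ choices of $\theta$, so Lemma 2 bounds this case by $C\ell\sigma q(\Lambda\sigma,t/4)$.

In the second case, at least $t/2-\ell R=t/4$ early visits $i$ have $X_{i+j}\ne X_i$ for every $j\in[1,c)\cup[\theta_0,\sigma]$. Two such visits to the same state within an interval of length $\sigma$ differ by at least $c$ and by less than $\theta_0$. Therefore
$$S\ge\frac{t/4}{1+(\theta_0-1)/c}.$$
By Lemma 1, this case has probability at most
$$\min\left\{1,\ \frac{8M}t+\frac{64\ell\Lambda^2\sigma^2M}{ct^2}\right\}\le\frac{8M}t+\frac{8\Lambda\sigma\sqrt{\ell M/c}}t.$$

Combining the cases gives
$$q(\sigma,t)\le\frac{8M}{\sigma t}+\frac{8\Lambda\sqrt{\ell M/c}}t+C\ell\,q(\Lambda\sigma,t/4).$$
Fix $\Lambda=\lceil t^{\varepsilon/2}\rceil$ using the initial $t$, and iterate. After at most $\lceil2/\varepsilon\rceil$ steps, (6) applies. The accumulated factor is at most $\Lambda(C'\ell)^{\lceil2/\varepsilon\rceil+1}\le C_\varepsilon t^\varepsilon$. □

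**Lemma 4 (Cycles of a given length).** *For $t>0$, let $G(c,t)$ be the event that at least $t$ visits have lag in $[c,2c)$. For every interval $J$ of length $c$,*
$$\mathbb P(G(c,t),\ T\in J)\le C_\varepsilon(1+t)^\varepsilon\left(1+\sqrt{M/t}\right)\frac{\sqrt{cM}}t.$$

*Proof.* If $t<16c$, then $\sqrt{cM}/t\ge1/32$ and the bound is trivial. Otherwise, round $t$ down to a power of two, which is at least $8c$. A visit with lag in $[c,2c)$ is both fresh and $c$-looping. Apply Lemma 2 with $\theta=\sigma=c$, with $R=t/2$, and with $t/4$ in place of $t$. The probability is at most $Cc\,q(\lceil\sqrt{ct/2}\rceil,t/4)$, and Lemma 3 gives the claim. □

### A.4 Slow paths in a strip

Fix a horizon $H\ge2$. Write $x\lesssim y$ if $x\le C_{m,\varepsilon}H^\varepsilon y$ for every $\varepsilon>0$, with constants independent of all other parameters.

For a nonnegative function $\varphi$ on the nonnegative integers, define
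$$\|\varphi\|_{[c]}=\max\Big\{\sum_{r\in Z}\varphi(r):\ Z\subseteq\{0,\ldots,H\},\ |r-r'|\ge c\text{ for distinct }r,r'\in Z\Big\}.$$
This quantity is subadditive in $\varphi$ and nonincreasing in $c$. It does not increase under convolution with a subprobability law on the nonnegative integers. If $g$ has mass at most $\eta$ on every interval of length $c$, then
$$\sum_{r\le H}\varphi(r)g(D-r)\le2\eta\|\varphi\|_{[c]}.\tag{7}$$
To see this, take the maximum of $\varphi$ on consecutive intervals of length $c$, and treat the even and odd intervals separately.

Let $A_m$ be the least constant such that $\|\varphi\|_{[b]}\le A_m\sqrt b$ for all $1\le b\le H$ and all profiles of gated $m$-strips of length at most $b$. We have $1\le A_m\le m\sqrt H$.

We will repeatedly decompose paths at an exit. A path leaving a run $I$ of at most $b$ columns can enter at most $2m$ states of $B\setminus I$. For each such state $v$, put
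$$\varphi_{I,v}(r)=\sum_{s\in I}\mathbb P_s(\text{the first exit from }I\text{ is to }v,\text{ at time }r).$$
This is the profile of a gated strip of length at most $b$: regard $v$ as the target, regard other exits as failure, and reflect the columns if necessary.

**Lemma 5 (Slow paths).** *In any $m$-strip of length at most $N$, for $4mN\le t\le H$ and every $D$,*
$$\sum_{s\in B}\mathbb P_s(\tau\ge t,\ T=D)\lesssim A_m\frac{N^{3/2}}t.$$

*Proof.* Put $M=mN$ and $\ell=\log_2(8M)$. On $\{\tau\ge t\}$, consider the times in $[0,t)$ whose state is visited again before $t$. There are at least $t-M\ge3t/4$ of them, and their lags sum to at most $Mt$. Thus at least $t/2$ have lag at most $4M$. For some power of two $c\le4M$, at least $t/(2\ell)$ of these times have lag in $[c,2c)$. Each state accounts for at most $t/c$ such times. It suffices to bound the contribution of each $c$.

Let $g_v(y)=\mathbb P_v(G(c,t/(4\ell)),\ T=y)$. By Lemma 4, every $g_v$ has mass at most $\eta$ on intervals of length $c$, where $\eta\lesssim\sqrt{cN}/t$. Set $b=\lfloor c/(4m\ell)\rfloor\le N$. If $b=0$, then $c<4m\ell$, and the contribution is at most $M\eta\lesssim N^{3/2}/t$.

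Otherwise, partition the strip into at most $2N/b$ runs of at most $b$ columns. The starting run accounts for at most $mbt/c\le t/(4\ell)$ of the selected times. The path must therefore leave that run before time $t$, enter a state $v\in B$, and then satisfy $G(c,t/(4\ell))$. By the Markov property and (7), the contribution is at most
$$\sum_{I,v}\sum_{r\le H}\varphi_{I,v}(r)g_v(D-r)\le\frac{2N}b\cdot2m\cdot2\eta A_m\sqrt b\lesssim A_m\frac{N^{3/2}}t\sqrt{\frac cb}.$$
Finally, $c/b\le8m\ell$. □

**Lemma 6 (Bootstrap).** *If $K_m(N)\lesssim\sqrt N$ for all $N\le H$, then $A_m\lesssim1$.*

*Proof.* Fix $\varepsilon$. Let $\Gamma=C_{m,\varepsilon}H^\varepsilon\ge1$ bound the implicit factors in the hypothesis and in Lemma 5. Put $h=1+\ln H$ and $\Lambda=(12m\Gamma h)^2$. Let $\varphi$ be the profile of a gated strip of length at most $c\le H$.

Suppose $c\ge\Lambda$, and set $b=\lfloor c/\Lambda\rfloor\ge c/(2\Lambda)$. A gated profile $\psi$ of length at most $b$ satisfies $\psi(r)\le\Gamma\sqrt b$ for every $r$. In a gated strip, $T=r$ implies $\tau=r$. Since $c\ge4mb$, Lemma 5 also gives $\psi(r)\le\Gamma A_mb^{3/2}/r$ for $c\le r\le H$. The $(j+1)$st element of a $c$-separated set is at least $jc$, so
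$$\|\psi\|_{[c]}\le\Gamma\sqrt b+\Gamma A_mhb^{3/2}/c.$$

Partition the original strip into at most $2c/b$ runs of at most $b$ columns. Each has at most $2m+1$ relevant exits, including $\dagger$. The profile $\varphi$ is the sum of the corresponding functions $\varphi_{I,v}$, each convolved with the law of the remaining time. Consequently,
$$\frac{\|\varphi\|_{[c]}}{\sqrt c}\le\frac{6m\Gamma}{\sqrt c}\left(\frac c{\sqrt b}+A_mh\sqrt b\right)\le6m\Gamma\sqrt{2\Lambda}+\frac{A_m}2.$$
For $c<\Lambda$, the same final bound follows from $\|\varphi\|_{[c]}\le mc$. Taking the supremum gives $A_m\le12m\Gamma\sqrt{2\Lambda}=O(m^2\Gamma^2h)$. Since $\varepsilon$ was arbitrary, $A_m\lesssim1$. □

### A.5 Upper bounds in Theorems 1 and 2, and Corollary 1

*Proof.* We induct on $m$, with Proposition 1 as the base case. Let $m\ge2$ and $\beta=\beta_{m-1}<1/2$. Fix a gated $m$-strip of length at most $L$, where $L\ge2$, and a time $D\ge1$. Take $H=L^2$.

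If $D>H$, Lemma 1 with $\sigma=1$ gives $\mathbb P_s(T=D)\le2mL/D$, and hence $\varphi(D)\le2m^2$. Assume $D\le H$. The induction hypothesis and Lemma 6 give
$$K_{m-1}(b)\lesssim b^\beta\quad(b\le H),\qquad A_{m-1}\lesssim1.\tag{8}$$

Condition the strip and sample a spine as in Appendix A.1. Let $\zeta$ be the time at which an independent trajectory first hits the spine. For every realization of the spine, we split $\varphi(D)$ according to whether $\zeta=0$ or $d\le\zeta<2d$, where $d\le D$ is a power of two. By (3), the first part has expectation at most one. Fix $d$.

*Few parts of the spine have a suitable remaining time.* Put $\Omega=(D-2d,D-d]$. Partition the columns into runs $U$ of $d$ columns, the last possibly shorter. Let $U^+$ be the set of spine indices within distance $2d$ of $U$, and define
$$a_U=\max_{j\in U^+}\mathbb P_{s_j}(T\in\Omega),$$
with $a_U=0$ if $U^+$ is empty. Let $\mathcal E_U$ be the event that $W_j\in\Omega$ for some $j\in U^+$. Since the $W_j$ increase strictly, the indices with $W_j\in\Omega$ form an interval of length at most $d$. At most six events $\mathcal E_U$ can therefore hold simultaneously.

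Stop the spine trajectory at the first $s_j$ with $j\in U^+$ and $\mathbb P_{s_j}(T\in\Omega)\ge\lambda$. The Markov property gives $\lambda\,\mathbb P(a_U\ge\lambda)\le\mathbb P(\mathcal E_U)$. Integrating,
$$\mathbb E\sum_Ua_U\le\sum_U\left(\frac1L+\int_{1/L}^1\frac{\mathbb P(\mathcal E_U)}\lambda\,d\lambda\right)\le1+6\ln L.\tag{9}$$

*The contribution of one run.* Fix the spine. We claim that
$$\sum_{s\in U}\mathbb P_s(d\le\zeta<2d,\ T=D)\lesssim a_UL^{\beta_m}.\tag{10}$$
A path counted here first hits the spine at some $s_j$ with $j\in U^+$, and then takes a time in $\Omega$ to finish. Each summand is thus at most $a_U$, and we may assume $a_U>0$.

Put $N=\min(d,L)$ and $b=\lceil N^{2/(3-2\beta)}\rceil\le N$. The exponent here is less than one. If $4mb>d$, then $N$ is bounded in terms of $m$, and (10) follows. Otherwise, partition $U$ into at most $2N/b$ runs of at most $b$ columns. Remove the spine states from one such run and call the remainder $I$. It has at most $m-1$ states per column. A counted path starting in $I$ leaves $I$ either before time $\zeta$ or at time $\zeta$.

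If it leaves before $\zeta$, it enters one of at most $2m$ states $v$ in the adjacent columns. For each exit time $r$, we have $\varphi_{I,v}(r)\le K_{m-1}(b)$. From $v$, the path must first hit the spine at an index in $U^+$, then take a time in $\Omega$, and use $D-r$ steps in total. These events are disjoint for different $r$, and their total probability is at most $a_U$. By (8), this case contributes $\lesssim a_Ub^\beta$.

For paths leaving at time $\zeta$, build an $(m-1)$-strip on $I$ with the same internal transitions. After an exit to $s_j$ with $j\in U^+$, use new countdown states to reach the target after $y$ further steps with probability $\mathbb P_{s_j}(T=y)/a_U$, for each nonnegative $y\in\Omega$. Send all remaining probability, and all other exits, to failure. This is a valid chain by the definition of $a_U$. Writing $\widetilde{\mathbb P}$ for its law, Lemma 5 and (8) bound this case by
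$$a_U\sum_{s\in I}\widetilde{\mathbb P}_s(\tau\ge d,\ T=D)\lesssim a_U\,b^{3/2}/d.$$

Summing over the smaller runs bounds the left side of (10) by
$$\lesssim a_U\frac Nb\left(b^\beta+\frac{b^{3/2}}N\right)=a_U\left(Nb^{\beta-1}+\sqrt b\right)\le3a_UN^{1/(3-2\beta)}.$$
By (2), this proves (10).

Now sum over $U$, average over the spine using (9), and sum over the $O(\log L)$ values of $d$. We obtain $\varphi(D)\lesssim L^{\beta_m}$. Since $H=L^2$, Theorem 2 follows. Proposition 1 then gives Theorem 1.

For Corollary 1, the interval in Appendix A.2 contains all $n$ arrivals with probability at least $\delta^n$. Conversely, conditioning on the first agent's arrival bounds the success probability by $((2w+1)K_m(L)/L)^{n-1}$. □

### A.6 Proof of Theorem 3

*Proof.* Always moving left gives the lower bound. For the upper bound, consider a rooted tree with $a$ vertices placed in columns. Suppose each column has at most $m$ vertices and each edge changes the column by at most one. Let $f(t)$ count the vertices at depth $t$. We claim that, for every integer $p\ge2$,
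$$\sum_tf(t)^p\le C_{m,p}\,a.\tag{11}$$

Induct on $m$, starting from the empty tree at $m=0$. Remove a path from the root to a leftmost vertex and a path from the root to a rightmost vertex. These paths meet every occupied column and contribute at most two vertices at each depth. The remaining subtrees have width at most $m-1$. Let subtree $i$ have $a_i$ vertices and root at depth $d_i$. Its contribution $f_i$ to $f$ is supported on $J_i=[d_i,d_i+a_i)$.

For every interval $J$,
$$\sum_{i:J_i\subseteq J}a_i\le6m|J|.\tag{12}$$
Indeed, the attachment points of these subtrees lie on two path segments, each spanning at most $|J|$ columns. Each subtree stays within $|J|$ columns of its attachment point.

An interval that meets $J_i$ and is no longer than it lies in the interval with the same center and triple the length. Expand the $p$th power, order the intervals by length, and apply (12) repeatedly, beginning with the shortest. This gives
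$$\Big\|\sum_i\mathbf 1_{J_i}\Big\|_p^p\le p!\,(18m)^{p-1}a.\tag{13}$$

Let $p'=p/(p-1)$ and $r=2p/(2p-1)<p'$. For $g\ge0$ on $\mathbb Z$, put
$$g^*(t)=\sup_{J\ni t}\Big(\frac1{|J|}\sum_Jg^r\Big)^{1/r}.$$
The Hardy–Littlewood maximal operator on $\mathbb Z$ is bounded on $\ell^s$ for every $s>1$, so $\|g^*\|_{p'}\le C_p\|g\|_{p'}$. Hölder's inequality and the induction hypothesis with exponent $2p$ give
$$\sum_tf_i(t)g(t)\le Ca_i\Big(\frac1{a_i}\sum_{J_i}g^r\Big)^{1/r}\le C\sum_{t\in J_i}g^*(t).$$
Summing over $i$ and using (13) yields $\sum_{i,t}f_i(t)g(t)\le Ca^{1/p}\|g\|_{p'}$. Duality gives $\|\sum_if_i\|_p\le Ca^{1/p}$. Adding back the two paths proves (11).

The states from which a deterministic controller arrives form such a tree, rooted at $\dagger$ in column zero, with $a\le mL+1$. Hence $\sum_t\mu_i(t)^n\le C_{n,m}L^{1-n}$ for every agent. Hölder's inequality applied to the left side of (1) completes the proof. □

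### A.7 Proof of Theorem 4

*Proof.* On the first step, an agent at $x\equiv L\pmod2$ moves left, except that it moves right if $x=1$. All other agents wait. At time one, every agent occupies one of the $\lfloor L/2\rfloor$ positions in $[1,L-1]$ with the parity of $L-1$.

Split this ordered set recursively into nearly equal halves. The resulting binary tree has height at most $\lceil\log_2L\rceil-1$. We maintain the invariant that every agent in a group with extreme positions $a\le b$ is at $(a+b)/2$ at time $1+(b-a)/2$. This holds for singletons. Suppose the two children have extremes $(a,z)$ and $(z+2,b)$. The left child moves right for $(b-z)/2$ steps, and the right child moves left for $(z+2-a)/2$ steps. Both reach the required position at the required time.

After reaching the midpoint of the root group, the agent moves left until arrival. The root has $b=L-1$, so arrival occurs at time $1+(b-a)/2+(a+b)/2=L$.

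During the merging phase, the agent stores the depth of the group whose midpoint it is approaching. It stays between that group's extremes, and groups of equal depth occupy disjoint intervals. Position and depth therefore determine the group, the next move and the memory update. Adding an initial and a final state gives at most $\lceil\log_2L\rceil+1$ states.

For the converse, fix a controller with arrival law $\mu$ and a time $D\ge1$. For $0\le r<D$, put $h_r(s)=\mathbb P_s(T=D-r)$. By the Markov property, for each start $x$ there is a position–memory pair $s$ within $r$ positions of $x$ such that $h_r(s)\ge\mathbb P_x(T=D)$. One pair serves at most $2r+1$ starts, so
$$\sum_sh_r(s)\ge\frac{L\mu(D)}{2r+1}.$$
Since $\sum_rh_r(s)\le1$ for each of the $mL$ pairs, summing over $r$ gives $m\ge\frac12\mu(D)\ln(2D+1)$. For $D\ge\sqrt L$, this yields $\mu(D)\le4m/\ln L$. For $D<\sqrt L$, only starts $x\le D$ can arrive in time, so $\mu(D)\le L^{-1/2}\le4m/\ln L$. Now apply (1). □

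## B LIMITATIONS

Theorems 1 and 2 determine exponents and leave a subpolynomial gap between the bounds. Their constants are not uniform in $m$, so they do not describe the full transition between fixed and logarithmic memory. Theorem 4 leaves the leading constant open. The upper bounds on success also hold for worst-case starts, but the construction in Theorem 1 uses uniform starts. Public randomness revealed at every step is outside the model.
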